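\documentclass{siamart}
\usepackage{amssymb}

\newsiamthm{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\AL}{\mathrm{AL}}
\newcommand{\dist}{\operatorname{dist}}

\title{Chaos and Universality of Coupled Learning in Linear Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Chaos and Universality of Coupled Learning}{}

\begin{document}
\maketitle

\begin{abstract}
Coupled Learning (CL) is a local rule by which resistor networks train themselves. Near a nondegenerate solution it behaves like the gradient rules Equilibrium Propagation (EP) and Adjoint Coupled Learning (AL). We show that elsewhere it can imitate any dynamical system. Given a smooth flow on a compact manifold, we construct a linear circuit and a task with two training examples for which small-nudge CL follows that flow, up to an arbitrarily small $C^1$ error, on an attracting invariant manifold. The loss on this manifold can be prescribed as well. From the same initial conductances, EP and AL converge exponentially to an exact solution. This holds for open sets of tasks and initial conductances, and if the flow has no fixed points then the coercivity condition of the local theory holds all along the CL trajectories. In particular, CL has stable limit cycles and strange attractors on solvable tasks, and in general it has no Lyapunov function. The proof builds a circuit whose coercivity fails in a prescribed way at one target, and then perturbs that target.
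\end{abstract}

\section{Introduction}

A resistor network can be trained without a processor. Each edge compares its voltage drop in two equilibrium states and adjusts its own conductance, while Kirchhoff's laws carry the error from the outputs to the rest of the network. Self-training circuits of this kind have been built \cite{dillavou2022,dillavou2024}. Since nothing oversees such a device once it is running, one would like to know what it can do in the long run. Must it settle down? If it fails at a solvable task, is the loss landscape to blame, or the learning rule?

The laboratory circuits are based on \emph{Coupled Learning} (CL) \cite{stern2021}, which displaces the output voltages in proportion to their error. \emph{Equilibrium Propagation} (EP) \cite{scellier2017} injects the error as a current, and \emph{Adjoint Coupled Learning} (AL) \cite{mlm} displaces the outputs in proportion to the current needed to hold them at the target. In the small-nudge limit, EP and AL are gradient flows. CL is not the gradient flow of either loss naturally attached to it \cite{stern2021,scellier2023,mlm}, but in simulations it is hard to tell apart from EP \cite{stern2021,dangol}. McGinnis, Li, and Mori \cite{mlm} explain this locally. They show that CL dissipates a weighted loss up to a cubic correction, and deduce that all three rules converge exponentially near any solution at which a rank condition, called \emph{coercivity}, holds. They also show that for almost every target, coercivity holds at every solution.

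Less is known far from a solution. McGinnis, Kline, and Mori \cite{mkm} prove that CL conserves the norm of the conductances, that it converges on crossbar arrays, and that it has no limit cycles when there is one output. The rule that clamps the outputs fully to the target is a gradient method, and converges globally in the absence of hidden nodes \cite{huijzer,vanwaarde}. Rotation and cycling have been found in physical learning after something is added to the model, such as nonreciprocal feedback \cite{niu} or hardware bias with periodic switching of tasks \cite{dillavou2025}, and chaos has been observed numerically in neural networks with sign-flipped plasticity \cite{ninou}. To our knowledge it has been open whether CL itself, on a fixed task in an ideal circuit, can have even one periodic orbit, or whether it always decreases some function not yet identified.

In this paper we show that CL can have essentially any dynamics. Our main result (Theorem~\ref{thm:main}) starts from an arbitrary smooth vector field $f$ and an arbitrary smooth positive function $\psi$ on a compact manifold. It produces a linear circuit, an open set of tasks with two training examples, and an open set of initial conductances. From these conductances CL is attracted to a copy of the manifold, on which it follows $f$ with loss proportional to $\psi$, to any desired accuracy. From the same conductances EP and AL converge exponentially to exact solutions. Every edge is trained at the same rate, inputs and outputs are ordinary nodes, and the conductances stay bounded away from $0$ and $\infty$. If $f$ has no zeros, coercivity holds all along the CL trajectories. Thus solvability, generic data, coercivity, and success of gradient descent do not together make CL converge. Limit cycles and strange attractors are special cases (Corollary~\ref{cor:main}).

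The proof uses the failure of coercivity as a design tool. In the kite circuit of \cite{mlm}, coercivity fails for one special target. We build a circuit with a target at which it fails on a whole cone of solutions, in a way that we control. Moving the target slightly produces a slow drift along this cone, and on the slow time scale the cubic correction is as large as the dissipative term. Realization theorems of this type go back to Smale \cite{smale} for competing species and include results for parabolic equations \cite{polacik} and learning in games \cite{andrade}. We also borrow from the theory of planar frameworks: two examples are drawn as one equilibrium configuration in the plane \cite{tutte}, the failure of coercivity is counted by the duality of stresses and flexes \cite{calladine}, and arithmetic is done by small gadgets, as in \cite{kapovich,kyng}. Our circuits are large and specially designed. We make no claim about how often such behavior occurs in practice, and the case of a single training example remains open.

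Section~\ref{sec:primer} explains the mechanism on a small example. Section~\ref{sec:setup} defines the three rules and collects the stability results we use. Section~\ref{sec:model} proves universality for an idealized model, Section~\ref{sec:circuit} builds a circuit around that model, and Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:discrete} treats finite learning rate and finite nudge.

\section{A Primer on Reweighting}
\label{sec:primer}

Imagine a circuit whose outputs do not influence one another. Let $\rho_j$ be the error at output $j$, and let $a_j>0$ be the effective conductance between that output and the inputs. Both depend on the trainable parameters $\theta$. Displacing output $j$ by the voltage $\rho_j$ takes the current $a_j\rho_j$, so the three rules are
\begin{equation}\label{eq:primer}
\begin{gathered}
\text{EP: }\ \dot\theta=-\nabla\tfrac12\sum_j\rho_j^2,\qquad
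\text{AL: }\ \dot\theta=-\nabla\tfrac12\sum_j(a_j\rho_j)^2,\\
\text{CL: }\ \dot\theta=-\sum_j a_j\rho_j\nabla\rho_j .
\end{gathered}
\end{equation}
At each instant CL descends a weighted loss, but it ignores the motion of the weights. For an example on the unit disc, take
\[
a_1=1,\quad \tfrac12\rho_1^2=6+\theta_1\theta_2+4\theta_2,\qquad
a_2=2+\theta_1,\quad \tfrac12\rho_2^2=6-2\theta_2 .
\]
Then CL is the rotation $\dot\theta_1=-\theta_2$, $\dot\theta_2=\theta_1$.

Notice also that replacing $(a_j,\rho_j)$ by $(\delta^2a_j,\rho_j/\delta)$ has no effect on CL. For small $\delta$ it makes output $j$ dominate EP, and for large $\delta$ it makes output $j$ dominate AL. The three rules can therefore be steered separately.

In a real circuit we cannot simply choose the functions $a_j$ and $\rho_j$. Every resistor added in order to shape them is itself trained, and drifts away from the value we gave it. We will use the training data to hold these resistors in place.

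\section{Mathematical Set-Up}
\label{sec:setup}

A \emph{circuit} is a connected graph with $M$ edges whose nodes are divided into $I\ge1$ inputs, $O$ outputs, and hidden nodes. The conductances are $k\in\R^M_{>0}$, the Laplacian is $L=L(k)$, the voltage drop across an oriented edge $e$ is $\Delta_e$, and $Q^\top$ restricts a vector of voltages to the outputs.

A \emph{task} consists of two examples, each made of input voltages and target output voltages. We record them as the real and imaginary parts of a pair $(v,w)\in\C^I\times\C^O$. Complex spaces are always regarded as real spaces, with inner product $\langle x,y\rangle=\operatorname{Re}\sum_u \bar x_uy_u$. The \emph{free state} $x=x(k)$ equals $v$ at the inputs and satisfies Kirchhoff's law
\begin{equation}\label{eq:kcl}
\sum_{u'\sim u}k_{uu'}(x_{u'}-x_u)=0
\end{equation}
at every other node $u$. We often call $x_u\in\C$ the \emph{position} of $u$. The error, the loss, and the Jacobian are
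\[
r(k):=Q^\top x(k)-w,\qquad \Phi:=\tfrac12\|r\|^2,\qquad J:=\nabla_kr:\R^M\to\C^O .
\]
A \emph{solution} is a point $k>0$ with $r(k)=0$. Following \cite{mlm}, the circuit is \emph{coercive} at $k$ if $J(k)$ is onto.

\paragraph{Learning Dynamics}
A \emph{response} is a vector $y$ that vanishes at the inputs and satisfies Kirchhoff's law at the hidden nodes. It is determined by $Y=Q^\top y$, and $Q^\top Ly=DY$, where the Dirichlet-to-Neumann matrix $D=D(k)$ is symmetric and positive definite. Differentiating \eqref{eq:kcl} in $k_e$ and pairing with $y$ gives
\begin{equation}\label{eq:adjoint}
(J^\top DY)_e=-\langle\Delta_ex,\Delta_ey\rangle .
\end{equation}
In continuous time and in the small-nudge limit, the three rules of \cite{mlm}, with the updates from the two examples added, are
\begin{equation}\label{eq:rules}
\text{EP: }\ \dot k=-J^\top r,\qquad
\text{CL: }\ \dot k=-J^\top Dr,\qquad
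\text{AL: }\ \dot k=-\nabla\tfrac12\|Dr\|^2 .
\end{equation}
By \eqref{eq:adjoint}, CL is the local rule $\dot k_e=\langle\Delta_ex,\Delta_ey\rangle$, where $y$ is the response with $Q^\top y=r$.

The error is homogeneous of degree $0$ in $k$, and $D$ is homogeneous of degree $1$. Hence $Jk=0$, so EP and CL conserve $\|k\|$ \cite{mkm}. Rescaling the initial condition only rescales the trajectory and its time, so we work on
\[
\Sigma:=\{k\in\R^M_{>0}:\|k\|=1\}.
\]
Under AL the direction $\hat k=k/\|k\|$ follows the gradient flow of $\frac12\|Dr\|^2$ on $\Sigma$, and $\frac{d}{dt}\log\|k\|=-\|(Dr)(\hat k)\|^2$. If $\hat k$ converges exponentially to a solution, then so does $k$.

\begin{remark}
Periodic orbits on a solvable task require both several outputs and hidden nodes. If $O=1$, then $D$ is a scalar and CL is a time change of EP \cite{mkm}. If there are no hidden nodes and $k^*$ is a solution, then $x(k)=x(k^*)+y$, and along CL we get $\frac{d}{dt}\langle k^*,k\rangle=\sum_ek_e^*|\Delta_ey|^2$, which is positive unless $r=0$.
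\end{remark}

\paragraph{Invariant Manifolds}
Let $\cA$ be a compact $C^2$ submanifold without boundary that is invariant under the flow $\varphi_t$ of a $C^2$ vector field. We call $\cA$ \emph{normally attracting} if, for some $\lambda>2\lambda'>0$, the derivative $d\varphi_t$ has norm $O(e^{\lambda'|t|})$ on the tangent bundle of $\cA$ for $t\in\R$, and induces a map of norm $O(e^{-\lambda t})$ on the normal bundle for $t\ge0$. Near such a manifold, the distance to $\cA$ decays at a uniform exponential rate. We use two classical theorems.

\begin{theorem}[Persistence; {\cite{fenichel1971}, \cite[Theorem 4.1]{hps}}]\label{thm:persist}
Let $\cA$ be normally attracting and let $\mathcal W$ be a neighborhood of $\cA$. There is a neighborhood $\mathcal U$ of $\cA$ with the following property. Every vector field sufficiently $C^2$-close to the given one has a normally attracting manifold $C^2$-close to $\cA$, and each of its trajectories from $\mathcal U$ stays in $\mathcal W$ and converges exponentially to a trajectory on that manifold.
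\end{theorem}

\begin{theorem}[Slow manifolds; {\cite[Theorem 9.1]{fenichel1979}, \cite[Theorem 11.1]{khalil}}]\label{thm:slow}
Consider a smooth system
\[
\dot u=\sigma^2X(u,z,\sigma),\qquad \dot z=-H(u)\big(z-z_0(u)\big)+\sigma Z(u,z,\sigma),
\]
with $H(u)$ symmetric and positive definite.
\begin{enumerate}
\item[(i)] Over any smoothly embedded closed ball in $u$-space, and for small $\sigma>0$, there is a locally invariant $C^3$ graph $z=z_\sigma(u)$, and $z_\sigma\to z_0$ in $C^2$ as $\sigma\to0$.
\item[(ii)] Let $\bar u$ solve $\bar u'=X(\bar u,z_0(\bar u),0)$ on $[0,T]$, with $T>0$. If $u(0)\to\bar u(0)$ and $z(0)$ stays bounded as $\sigma\to0$, then the solution at time $T/\sigma^2$ tends to $(\bar u(T),z_0(\bar u(T)))$.
\end{enumerate}
\end{theorem}

\paragraph{Stability of Successful Training}
Let $\varrho$ be a smooth map from a Riemannian manifold to a Euclidean space. We say that $\varrho$ \emph{trains from} a set if every trajectory of $-\nabla\frac12\|\varrho\|^2$ starting in the set converges, as $t\to\infty$, to a point where $\varrho=0$ and $d\varrho$ is onto. The next lemma is a form of the bootstrap argument in \cite{mlm}. Part (i) shows in particular that such convergence is exponential.

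\begin{lemma}\label{lem:train}
\begin{enumerate}
\item[(i)] Suppose that $d\varrho\,d\varrho^\top\ge c^2\,\mathrm{Id}$ along a trajectory of $-\nabla\frac12\|\varrho\|^2$, with $c>0$. Then $\|\varrho\|$ decays at least at rate $c^2$, and the length of the trajectory is at most $1/c$ times the initial value of $\|\varrho\|$.
\item[(ii)] If $\varrho$ trains from a compact set, then every map sufficiently $C^2$-close to $\varrho$ on a compact neighborhood of the trajectories trains from a fixed neighborhood of that set.
\end{enumerate}
\end{lemma}

\begin{proof}
If $k(t)$ is the trajectory, then $\|\dot k\|\ge c\|\varrho\|$, so
\[
\tfrac{d}{dt}\|\varrho\|=-\|\dot k\|^2/\|\varrho\|\le-c\|\dot k\|\le-c^2\|\varrho\|.
\]
This proves (i). For (ii), fix one trajectory. Choose a closed ball of radius $2R$ about its limit on which $d\varrho\,d\varrho^\top>c^2\,\mathrm{Id}$, and a time at which the trajectory is within $R$ of its limit and $\|\varrho\|<cR$. These conditions survive small changes of the map and the initial point. By (i) they keep the trajectory in the ball and force it to converge to a zero. Compactness finishes the proof.
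\end{proof}

\paragraph{Faithful Systems}
From now on we fix a compact smooth manifold $\cN$ without boundary, a smooth vector field $f$ and a smooth function $\psi>0$ on $\cN$, and a tolerance $\varepsilon\in(0,1)$.

A \emph{system} on an open subset of a sphere is a tuple $(g,\ell,\omega,\varrho^{\EP},\varrho^{\AL})$ of smooth objects: a vector field $g$, a function $\ell$, a finite family of one-forms $\omega_j$, and two maps into Euclidean space. A circuit with a task defines the system $(-J^\top Dr,\Phi,dr,r,Dr)$ on $\Sigma$, where $dr$ stands for the differentials of the $2O$ real components of $r$.

\begin{definition}
A system is \emph{faithful} if there are a $C^2$ embedding $\iota$ of $\cN$ and constants $\nu,C>0$ such that
\begin{enumerate}
\item[(F1)] $\iota(\cN)$ is normally attracting for $g$, and $\|\nu^{-1}\iota^*g-f\|_{C^1}<\varepsilon$;
\item[(F2)] $|(\ell\circ\iota)/(C\psi)-1|<\varepsilon$ on $\cN$;
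\item[(F3)] if $f$ has no zeros, the $\omega_j$ are linearly independent at each point of $\iota(\cN)$;
\item[(F4)] $\varrho^{\EP}$ and $\varrho^{\AL}$ train from $\iota(\cN)$.
\end{enumerate}
\end{definition}

Multiplying any of the five entries by a positive constant does not affect faithfulness. By Theorem~\ref{thm:persist} and Lemma~\ref{lem:train}, \emph{faithfulness is open}: it survives any perturbation that is small in $C^2$ on a suitable compact set. Our goal is a circuit and a task whose system is faithful.

\section{Universality of the Diagonal Model}
\label{sec:model}

Let $\Sp:=\{\theta\in\R^d_{>0}:\|\theta\|=1\}$. A \emph{positive form} is a nonzero linear form on $\R^d$ with nonnegative coefficients. A \emph{diagonal model} is a finite list of positive forms $a_j$ and smooth functions $\rho_j:\Sp\to\R$. Guided by \eqref{eq:primer}, we attach to it the system
\begin{equation}\label{eq:diag}
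g=-\sum_ja_j\rho_j\nabla\rho_j,\quad \ell=\tfrac12\sum_j\rho_j^2,\quad \omega_j=a_j\,d\rho_j,\quad
\varrho^{\EP}_j=\rho_j,\quad \varrho^{\AL}_j=a_j\rho_j ,
\end{equation}
where gradients are taken on $\Sp$.

\begin{proposition}\label{prop:model}
There is a diagonal model whose system is faithful.
\end{proposition}

\begin{proof}
\emph{Step 1: the embedding.} Let $n=2\dim\cN+2$ and $d=3(n+1)$. The index $j$ will run over $\{0,\dots,n,+,-\}$. The positive forms
\[
\vartheta_j:=(\theta_{3j+1}+\theta_{3j+2}+\theta_{3j+3})/\sqrt3,\qquad 0\le j\le n,
\]
are orthonormal coordinates on the space $V$ of vectors that are constant on each block of three. Since $\dim V^\perp\ge n+3$, we can choose orthonormal linear forms $s_j$ vanishing on $V$, one for each of the $n+3$ indices. We call $\xi:=(\vartheta_0-\vartheta_1)/\sqrt2$ the \emph{height}.

The equator $\{\xi=0\}$ of $\Sp\cap V$ has dimension $2\dim\cN+1$, so $\cN$ embeds in it by Whitney's theorem. Choose $\xi_0>0$ so small that the meridian arcs $|\xi|\le\xi_0$ through the embedded points lie in $\Sp$. Slide each point along its meridian to the height $\xi_0-c_0\sqrt\psi$, where the constant $c_0$ satisfies $0<c_0\sqrt\psi<\xi_0$. This gives an embedding $\iota:\cN\to\Sp\cap V$. Put $\cA=\iota(\cN)$, and fix $\xi_1<\xi_0$ with $|\xi|<\xi_1$ on $\cA$.

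\emph{Step 2: the CL field.} Extend $\iota_*f$ to a smooth vector field $G$ tangent to the unit sphere of $V$. Regard its components $G_0,\dots,G_n$ as functions of $\vartheta$ that are homogeneous of degree $0$, and hence as functions on $\R^d_{>0}$. Their Euclidean and spherical gradients agree on $\Sp$. Differentiating the tangency condition $\sum_j\vartheta_jG_j=0$ gives the key identity
\begin{equation}\label{eq:key}
G=-\sum_{j=0}^n\vartheta_j\nabla G_j .
\end{equation}
On a small tubular neighborhood of $\cA$ in $\Sp\cap\{|\xi|<\xi_1\}$, define
\begin{gather*}
\phi_+=\tfrac12(\xi_0-\xi)^2,\qquad \phi_-=\tfrac12(\xi_0+\xi)^2/\vartheta_0^2,\qquad
\phi_j=C_0+G_j\quad(1\le j\le n),\\
\phi_0=C_0+G_0+\tfrac\Lambda2\dist(\cdot,\cA)^2-\phi_+-\phi_- .
\end{gather*}
By \eqref{eq:key},
\begin{equation}\label{eq:field}
-\sum_{j=0}^n\vartheta_j\nabla\phi_j-\vartheta_0\nabla(\phi_++\phi_-)
=G-\Lambda\vartheta_0\nabla\tfrac12\dist(\cdot,\cA)^2 .
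\end{equation}
This field equals $\iota_*f$ on $\cA$. Its linearization contracts the normal bundle at a rate of at least $\Lambda\min_{\cA}\vartheta_0$ minus a constant independent of $\Lambda$. Fix $\Lambda$ so that $\cA$ is normally attracting, and then fix $C_0$ so that $\phi_0,\dots,\phi_n$ are positive.

\emph{Step 3: steering EP and AL.} Let $\chi$ be a cutoff supported in the tubular neighborhood and equal to $1$ near $\cA$. Let $\chi_\pm$ be smooth functions of $\xi$ that equal $1$ near $\pm\xi_0$ and vanish where $\pm\xi\le\xi_1$. For $\delta>0$ and $0\le j\le n$, set
\begin{align*}
a_j&=\vartheta_j,&
\rho_j&=\chi\sqrt{2\phi_j}+\delta^{-1}(\chi_++\chi_-/a_j)\,s_j,\\
a_+&=\delta^2\vartheta_0,&
\rho_+&=\delta^{-1}\big[(1-\chi_-)(\xi_0-\xi)+\chi_-s_+/a_+\big],\\
a_-&=\delta^{-2}\vartheta_0,&
\rho_-&=\delta^{-1}\big[(1-\chi_+)(\xi_0+\xi)/a_-+\chi_+s_-\big].
\end{align*}
Near $\cA$, the field $g$ of \eqref{eq:diag} is \eqref{eq:field} for every $\delta$. So (F1) holds.

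Let $\varrho^\pm$ be the map whose component with index $\pm$ is $\xi_0\mp\xi$ and whose other components are $\chi_\pm s_j$. As $\delta\to0$,
\[
\delta\varrho^{\EP}\to\varrho^+\ \text{ on }\{\xi>-\xi_1\},\qquad
\delta\varrho^{\AL}\to\varrho^-\ \text{ on }\{\xi<\xi_1\},
\]
locally uniformly with all derivatives. At points of $V$ the functions $(\chi_\pm s_j)^2$ have zero gradient. The gradient flow of $\frac12\|\varrho^\pm\|^2$ therefore moves each point of $\cA$ along its meridian to the height $\pm\xi_0$. There $\varrho^\pm=0$, and $d\varrho^\pm$ is onto because $d\xi$ and the $ds_j$ are independent. By Lemma~\ref{lem:train}, (F4) holds for small $\delta$. So does (F2), since $\delta^2\ell\circ\iota\to\frac12c_0^2\psi$. Fix such a $\delta$.

\emph{Step 4: independence.} Near $\cA$, every $\rho_j$ is positive and invariant under reflection in $V$. Hence $d\rho_j$ vanishes on $V^\perp$ at points of $\cA$. Put
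\[
\zeta_j:=s_j\quad(j\ne0),\qquad \zeta_0:=-\sum_{j\neq0}a_js_j/a_0 ,
\]
and add $\gamma \zeta_j/\rho_j$ to $\rho_j$, cut off outside a small neighborhood of $\cA$. On $\cA$ this leaves $\rho_j$ unchanged and adds $\gamma\,d\zeta_j$ to $\rho_j\,d\rho_j$. Since $\sum_ja_j\,d\zeta_j=0$ on $\cA$, we still have $g=\iota_*f$ there. For small $\gamma>0$, properties (F1), (F2), and (F4) continue to hold with the same $\iota$.

Now suppose that $\sum_j\lambda_j\rho_j\,d\rho_j=0$ at a point of $\cA$. Restricting to $V^\perp$ gives $\lambda_j=\lambda_0a_j/a_0$ for all $j$. The relation then says $\lambda_0g=0$. If $f$ has no zeros, all $\lambda_j$ vanish, which is (F3).
\end{proof}

Our circuits will produce only errors of a special form, but these are dense. The argument, differentiation in the weights, is standard for neural networks \cite{leshno}.

\begin{lemma}\label{lem:dense}
In Proposition~\ref{prop:model} we may take each $\rho_j$ to be a nonempty finite sum
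\begin{equation}\label{eq:terms}
\rho_j=\sum_{(\kappa,b)}\kappa\,\frac{a_j}{a_j+b},
\end{equation}
where in each \emph{term} $(\kappa,b)$ the number $\kappa$ is real and the linear form $b$ has strictly positive coefficients.
\end{lemma}

\begin{proof}
Since faithfulness is open, it suffices to show that such sums are dense in $C^\infty(\Sp)$. The map $\theta\mapsto\theta':=\theta/a_j(\theta)$ is a diffeomorphism of $\Sp$ onto an open subset of a hyperplane, and $a_j/(a_j+b)=1/(1+b(\theta'))$. The closed span of these functions contains their derivatives with respect to the coefficients of $b$, and the limits of those derivatives as $b\to0$. Up to nonzero factors, the limits are all the monomials in $\theta'$. Polynomials are dense.
\end{proof}

We fix such a model, with $m$ indices $j$, and let $n_j$ be the number of terms of $\rho_j$. Formula \eqref{eq:terms} extends $\rho_j$ to $\R^d_{>0}$ as a function homogeneous of degree $0$.

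\section{A Circuit with Prescribed Loss of Coercivity}
\label{sec:circuit}

We now build a circuit, assigning a positive form to each edge and a position to each node. Evaluating the forms at $\theta\in\R^d_{>0}$ gives conductances $k=E\theta$, where $E:\R^d\to\R^M$ is linear. The positions will satisfy \eqref{eq:kcl} for every $\theta$. The construction has two parameters, a small $\alpha>0$ and a large $B>0$. Distinct nodes may have the same position.

\paragraph{Units}
There is one \emph{unit} for each index $j$. Write $a=a_j$. The unit has an output $o$ at position $1/\alpha$, joined by an edge with form $a$ to an input $o'$ at position $1/\alpha+n_j$. For each term $(\kappa,b)$ of $\rho_j$, it also has its own copy of the seven nodes and seven edges in Table~\ref{tab:unit}. We call $q_1,q_2,q_3$ the \emph{ports}, and their edges in the table the \emph{port edges}.

\begin{table}[ht]
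\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Node & Type & Position & Joined to & Form of the edge\\
\hline
$h$ & hidden & $0$ & $o$ & $\alpha a$\\
$h'$ & input & $1+\ii$ & $h$ & $b$\\
$p$ & output & $-1$ & $h$ & $a+b$\\
$p'$ & output & $-\ii$ & $h$ & $b$\\
$q_1$ & output & $-2$ & $p$ & $a$\\
$q_2$ & output & $-2$ & $p$ & $b$\\
$q_3$ & output & $-2\ii$ & $p'$ & $b$\\
\hline
\end{tabular}
\caption{The part of a unit that belongs to one term.}
\label{tab:unit}
\end{table}

Kirchhoff's law holds at $h$ because $a+(1+\ii)b-(a+b)-\ii b=0$. It holds at $p$ because $(a+b)-a-b=0$, at $p'$ because $\ii b-\ii b=0$, and at $o$ because $n_ja-n_j(\alpha a)/\alpha=0$.

\paragraph{Junctions and Wires}
The rest of the circuit, called the \emph{supply}, ties the port edges to one another. It is made of two gadgets.

A \emph{junction} is an output at position $0$ with one or more \emph{incoming} edges, whose far ends are at position $1$, and two \emph{outgoing} edges, whose far ends are at $\ii$ and $-1-\ii$. Each outgoing edge carries the sum of the incoming forms, so \eqref{eq:kcl} holds at the junction.

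A \emph{wire} leads from an outgoing edge $e$ of a junction to an edge $e'$, which is either an incoming edge of another junction or a port edge. The form of $e'$ must be a positive multiple of the form of $e$. Let $q$ be the far end of $e$, and let $q'$ be the far end of $e'$ (the port, if $e'$ is a port edge). Both are outputs. We join $q$ to $q'$, join each of them to a new input, and give these three edges the form of $e'$. The incoming edge of $q$ is $e$, the incoming edge of $q'$ is $qq'$, and the other two edges at each are outgoing. The far end of a junction edge that belongs to no wire is an input.

The supply is assembled as follows.
\begin{enumerate}
\item For each $l=1,\dots,d$, take a junction with a single incoming edge, of form $B\theta_l$. This is the $l$th \emph{source edge}.
\item Wire one outgoing edge of that junction to a chain of junctions, one for each port edge of the circuit. Each has a single incoming edge, of form $\theta_l$. One of its outgoing edges is wired to the next junction of the chain, if any, and the other is a \emph{tap}.
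\item For each port edge, with form $\sum_l\gamma_l\theta_l$, take a junction with one incoming edge $\gamma_l\theta_l$ for each $\gamma_l>0$, wired from the corresponding tap of the $l$th chain. Wire one of its outgoing edges to the port edge.
\end{enumerate}
The graph is connected, because each $b$ involves every $\theta_l$.

It remains to fix the positions. Translate each unit, and each junction together with its neighbors, by its own complex constant. A wire joins two different clusters, so for almost every choice of the constants, in every wire the segment $qq'$ is nonzero and parallel to neither $e$ nor $e'$. The three forms at $q$ are proportional, so there is a position of its input, independent of $\theta$, for which \eqref{eq:kcl} holds at $q$. The three edge vectors at $q$ then span the plane and satisfy a relation with positive coefficients, so any two of them are independent. The same applies to $q'$.

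Call the junctions and the nodes $q,q'$ of the wires the \emph{supply nodes}; they include the ports. We have arranged that
\begin{itemize}
\item each supply node has no hidden neighbor, and has exactly two outgoing edges, whose directions are independent over $\R$;
\item each edge at a supply node is either a source edge or an outgoing edge of exactly one supply node, and this orientation has no directed cycle.
\end{itemize}

\paragraph{The Critical Target}
Let $v_0$ and $w_0$ be the positions of the inputs and outputs, and let $K:=E\R^d$. For the task $(v_0,w_0)$, every $k=E\theta$ with $\theta>0$ is a solution. The next lemma shows that the task holds the conductances in $K$, and that coercivity fails there once for each unit.

For each $j$, define a vector $y_j$ supported in unit $j$ by
\[
y_j(o)=\ii,\qquad y_j(p)=-\ii\,\frac{\alpha a}{a+b}\quad\text{for each term},
\]
and $y_j=0$ elsewhere. It satisfies Kirchhoff's law at each $h$, so it is a response. Put $Y_j:=Q^\top y_j$ and $c_j:=DY_j=Q^\top Ly_j$. The nonzero entries of $c_j$ are
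\begin{equation}\label{eq:c}
c_j(o)=\ii a(1+\alpha n_j),\quad c_j(p)=-2\ii\alpha a,\quad
c_j(q_1)=\frac{\ii\alpha a^2}{a+b},\quad c_j(q_2)=\frac{\ii\alpha ab}{a+b}.
\end{equation}
Vectors $Y_j,c_j$ that belong to different units have disjoint supports.

\begin{lemma}\label{lem:rank}
At $k=E\theta$ with $\theta>0$, we have $\ker J=K$, and the $c_j$ form a basis of $\ker J^\top$.
\end{lemma}

\begin{proof}
Clearly $K\subset\ker J$. Let $\delta k\in\ker J$. After subtracting an element of $K$, we may assume that $\delta k$ vanishes on the source edges, and we must show $\delta k=0$. The resulting variation $\delta x$ of the free state vanishes at inputs and outputs, and at each node $u$ that is not an input,
\begin{equation}\label{eq:linkcl}
\sum_{u'\sim u}\delta k_{uu'}(x_{u'}-x_u)+\sum_{u'\sim u}k_{uu'}(\delta x_{u'}-\delta x_u)=0 .
\end{equation}
At a supply node the second sum is zero. So if $\delta k$ vanishes on the incoming edges, it vanishes on the two outgoing edges. By induction it vanishes on the whole supply, including the port edges. At $p$ and $p'$, equation \eqref{eq:linkcl} now reads
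\[
\delta k_{hp}+(a+b)\,\delta x_h=0,\qquad \ii\,\delta k_{hp'}+b\,\delta x_h=0 .
\]
Thus $\delta x_h$ is both real and imaginary, and $\delta x_h=\delta k_{hp}=\delta k_{hp'}=0$. At $h$ we get $\delta k_{ho}/\alpha+(1+\ii)\,\delta k_{hh'}=0$, so both of these vanish. At $o$ we get $\delta k_{oo'}=0$. Hence $\ker J=K$.

If there are $S$ supply nodes, then
\[
M=d+2S+\sum_j(4n_j+1),\qquad O=S+\sum_j(2n_j+1).
\]
Therefore $\dim\ker J^\top=2O-(M-d)=m$. On every edge at $o$ or $p$, the drop $\Delta_ex$ is real and $\Delta_ey_j$ is imaginary, and on all other edges $\Delta_ey_j=0$. By \eqref{eq:adjoint}, $J^\top c_j=0$. The $m$ vectors $c_j$ are nonzero and have disjoint supports, so they are a basis.
\end{proof}

\paragraph{The Reduced System}
We will move the target in the direction $w_1\in\C^O$ whose entry at the port $q_1$ of each term $(\kappa,b)$ is $-\ii\kappa/\alpha$, and whose other entries are zero. By \eqref{eq:terms} and \eqref{eq:c},
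\begin{equation}\label{eq:pair}
\langle c_j,-w_1\rangle=a_j\rho_j .
\end{equation}
On $\Sp_K:=\{E\theta:\theta>0,\ \|E\theta\|=1\}$, put $\beta_j:=a_j\rho_j/\langle c_j,Y_j\rangle$ and $\hat r:=\sum_j\beta_jY_j$. Define the \emph{reduced system} on $\Sp_K$ by
\begin{equation}\label{eq:reduced}
\omega_j=\langle c_j,d\hat r\rangle,\quad g=-\sum_j\beta_j\omega_j^\sharp,\quad \ell=\tfrac12\|\hat r\|^2,\quad
\varrho_j^{\EP}=\frac{a_j\rho_j}{\|c_j\|},\quad \varrho_j^{\AL}=\frac{a_j\rho_j}{\|Y_j\|},
\end{equation}
where $\omega_j^\sharp$ is the vector field dual to $\omega_j$. We will see that it governs the slow drift along $K$.

\begin{lemma}\label{lem:reduced}
If $\alpha$ is small enough and $B$ is then large enough, the reduced system is faithful.
\end{lemma}

\begin{proof}
For each $l$, the source edge and the two outgoing edges of its junction have form $B\theta_l$, and no other form depends on $B$. Hence $E^\top E-3B^2\,\mathrm{Id}$ is independent of $B$, and $T_B:=\sqrt3B\,(E^\top E)^{-1/2}$ tends to the identity as $B\to\infty$.

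The map $\theta\mapsto ET_B\theta/(\sqrt3B)$ is a linear isometry of $\R^d$ onto $K$, and we use it to pull \eqref{eq:reduced} back to the unit sphere of $\R^d$. The quantities $Y_j$, $\beta_j$, $\varrho_j^{\EP}$ are homogeneous of degree $0$, while $c_j$ and $\varrho_j^{\AL}$ are homogeneous of degree $1$. Multiply $g$, $\omega$, and $\varrho^{\AL}$ by $\sqrt3B$. The result is the system \eqref{eq:reduced} built from these quantities evaluated at $T_B\theta$. As $B\to\infty$ it converges, with all derivatives on compact subsets of $\Sp$, to the system built from their values at $\theta$.

Now let $\alpha\to0$ in the latter system. If $e_o$ is the coordinate vector of the output $o$ of unit $j$, then $Y_j\to\ii e_o$ and $c_j\to\ii a_je_o$ in the same sense. Hence $\beta_j\to\rho_j$ and $\omega_j\to a_j\,d\rho_j$, and the whole system converges to \eqref{eq:diag}. That system is faithful, and faithfulness is open.
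\end{proof}

\section{Dynamic Universality and Failure of Convergence}
\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\cN$ be a compact smooth manifold without boundary, let $f$ be a smooth vector field and $\psi$ a smooth positive function on $\cN$, and let $\varepsilon\in(0,1)$. There are a circuit, a nonempty open set $\mathcal T\subset\C^I\times\C^O$ of two-example tasks, a nonempty open set $\mathcal U\subset\Sigma$, a compact set $\mathcal W\subset\Sigma$, and constants $\nu,C>0$ such that the following hold for every task in $\mathcal T$.
\begin{enumerate}
\item[(i)] There are a $C^2$ embedding $\iota:\cN\to\mathcal U$ and a vector field $\tilde f$ on $\cN$, with $\|\tilde f-f\|_{C^1}<\varepsilon$, such that $\iota$ maps trajectories of $\nu\tilde f$ to trajectories of CL. The manifold $\iota(\cN)$ is normally attracting in $\Sigma$, and
\[
(1-\varepsilon)\,C\psi<\Phi\circ\iota<(1+\varepsilon)\,C\psi .
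\]
\item[(ii)] Every trajectory of CL from $\mathcal U$ stays in $\mathcal W$ and converges exponentially to a trajectory on $\iota(\cN)$. The loss is positive on $\mathcal W$. If $f$ has no zeros, the circuit is coercive at every point of $\mathcal W$.
\item[(iii)] Every trajectory of EP or AL from $\mathcal U$ keeps all conductances positive and converges exponentially to a solution at which the circuit is coercive.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the circuit of Section~\ref{sec:circuit}, with $\alpha$ and $B$ fixed by Lemma~\ref{lem:reduced}. Let $\iota_0:\cN\to\Sp_K$ be the embedding in the definition of faithfulness. We show that for small $\sigma>0$, the system defined by the task $(v_0,w_0+\sigma w_1)$ is faithful.

\emph{Step 1: coordinates.} Near $\Sp_K$, write the points of $\Sigma$ as
\[
k=\sqrt{1-\sigma^2\|z\|^2}\;u+\sigma z,\qquad u\in\Sp_K,\quad z\in K^\perp .
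\]
Below, $(u,z)$ always ranges over a compact set independent of $\sigma$, so $k>0$ for small $\sigma$. In these coordinates the inverse of the metric of $\Sigma$ is block diagonal, with blocks
\begin{equation}\label{eq:metric}
(1-\sigma^2\|z\|^2)^{-1}\,\mathrm{Id}\quad\text{in }u,\qquad \sigma^{-2}\,\mathrm{Id}-zz^\top\quad\text{in }z .
\end{equation}
The error is smooth in $(u,z,\sigma)$ and vanishes at $\sigma=0$. Hence $r=\sigma\bar r(u,z,\sigma)$, where $\bar r$ is smooth and
\[
\bar r(u,z,0)=J(u)z-w_1 .
\]
By Lemma~\ref{lem:rank}, $J(u)$ vanishes on $K$ and is injective on $K^\perp$.

\emph{Step 2: the CL dynamics.} The CL field is dual to the one-form $-\langle Dr,dr\rangle=-\sigma^2\langle D\bar r,d\bar r\rangle$. By \eqref{eq:metric}, CL reads
\[
\dot u=-\sigma^2\big((\partial_u\bar r)^\top D\bar r+O(\sigma)\big),\qquad
\dot z=-J^\top D\,(Jz-w_1)+O(\sigma),
\]
with smooth remainders and with $J,D$ evaluated at $u$. This has the form required in Theorem~\ref{thm:slow}, with $H=J^\top DJ$ on $K^\perp$.

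The point $z_0(u)$ is characterized by $D(Jz_0-w_1)\in\ker J^\top$. By Lemma~\ref{lem:rank}, $Jz_0-w_1$ is a linear combination of the $Y_j$. Pairing with $c_j$ and using \eqref{eq:pair} shows that the coefficients are the $\beta_j$. Thus
\[
\bar r(u,z_0(u),0)=\hat r(u),\qquad D\hat r=\sum_j\beta_jc_j .
\]
Differentiate the first identity in $u$ and use $J^\top c_j=0$. At $(u,z_0(u),0)$ this gives
\begin{equation}\label{eq:omega}
\langle c_j,\partial_u\bar r\rangle=\langle c_j,d\hat r\rangle=\omega_j .
\end{equation}
The slow field $X(u,z_0(u),0)$ is therefore the field $g$ of \eqref{eq:reduced}.

Apply Theorem~\ref{thm:slow}(i) over a ball in $\Sp_K$ whose interior contains $\iota_0(\cN)$; such a ball exists because $\Sp_K$ is diffeomorphic to $\R^{d-1}$. On the graph of $z_\sigma$, CL is $\dot u=\sigma^2g_\sigma(u)$, with $g_\sigma\to g$ in $C^2$. By Theorem~\ref{thm:persist}, $g_\sigma$ has a normally attracting manifold parametrized by an embedding that tends to $\iota_0$ in $C^2$. Lifting it to the graph gives an embedding $\iota_\sigma:\cN\to\Sigma$ whose image $\cA_\sigma$ is invariant under CL.

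In the coordinates $(u,z-z_\sigma(u))$, the linearization of CL along $\cA_\sigma$ is block triangular, and its second diagonal block is $-H+O(\sigma)$. The directions transverse to the graph thus contract at a rate bounded below independently of $\sigma$, while all rates within the graph are $O(\sigma^2)$. Hence $\cA_\sigma$ is normally attracting in $\Sigma$, and (F1) holds, with the constant $\nu$ of the reduced system multiplied by $\sigma^2$.

\emph{Step 3: loss and coercivity.} We have $\sigma^{-2}\Phi\circ\iota_\sigma\to\ell\circ\iota_0$ uniformly, which gives (F2). At $(u,z_0(u),0)$, the range of $\partial_z\bar r=J$ is the orthogonal complement of the $c_j$. By \eqref{eq:omega}, the derivative of $\bar r$ in $(u,z)$ is onto exactly when the $\omega_j$ are independent. If $f$ has no zeros, this holds on $\iota_0(\cN)$. Then $dr=\sigma\,d\bar r$ is onto along $\cA_\sigma$ for small $\sigma$, which is (F3).

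\emph{Step 4: EP and AL.} Let $\varrho$ denote either $r$ or $Dr$, and let $\hat\varrho$ denote the corresponding map $\varrho^{\EP}$ or $\varrho^{\AL}$ of \eqref{eq:reduced}. Then $\varrho=\sigma\bar\varrho$, where $\bar\varrho$ is smooth and
\[
\bar\varrho(u,z,0)=W(Jz-w_1),\qquad W=\mathrm{Id}\ \text{ or }\ W=D(u).
\]
By Lemma~\ref{lem:rank}, the orthogonal complement of the range of $WJ$ has the orthonormal basis $c_j/\|c_j\|$ in the first case and $Y_j/\|Y_j\|$ in the second. By \eqref{eq:pair}, the components of $\bar\varrho(u,z,0)$ along this basis are $\hat\varrho_j(u)$, whatever the value of $z$.

As in Step 2, the gradient flow of $\frac12\|\varrho\|^2$ has the form required in Theorem~\ref{thm:slow}, now with $H=J^\top W^2J$. Its fast equilibrium $z_*(u)$ minimizes $\|\bar\varrho(u,\cdot,0)\|$, and the minimum is $\|\hat\varrho(u)\|$. Its slow field is therefore $-\nabla\frac12\|\hat\varrho\|^2$.

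Suppose that (F4) fails along a sequence $\sigma\to0$, and choose points of $\cA_\sigma$ from which $\varrho$ does not train. Their $z$-coordinates are bounded, and along a subsequence their $u$-coordinates converge to a point of $\iota_0(\cN)$. The slow trajectory from that point tends to some $u_\infty$ at which $\hat\varrho=0$ and $d\hat\varrho$ is onto. Put $z_\infty=z_*(u_\infty)$. At $(u_\infty,z_\infty,0)$ we have $\bar\varrho=0$. The derivative of $\bar\varrho$ in $(u,z)$ is onto there, since its range contains that of $WJ$ and its components along the complementary basis are the $d\hat\varrho_j$.

Choose $R_2>0$ small, and then $R_1>0$ much smaller, and consider the box
\[
\dist(u,u_\infty)\le R_1,\qquad \|z-z_\infty\|\le R_2 .
\]
For some $c,c'>0$ and all small $\sigma$, the $2O$ singular values of the derivative of $\bar\varrho$ in $(u,z)$ are at least $c$ on the box, and $\|\bar\varrho\|\ge c'$ on the face $\|z-z_\infty\|=R_2$. The second bound uses the injectivity of $WJ$ on $K^\perp$. Both blocks in \eqref{eq:metric} are at least the identity, so on the box $d\varrho\,d\varrho^\top\ge(c\sigma)^2\,\mathrm{Id}$ in the metric of $\Sigma$.

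By Theorem~\ref{thm:slow}(ii), there is a $T$ such that, for small $\sigma$ in our subsequence, the trajectory at time $T/\sigma^2$ is inside the box, with
\[
\dist(u,u_\infty)<R_1/2,\qquad \|\bar\varrho\|<\min(c',cR_1/4).
\]
Since $\|\bar\varrho\|$ does not increase, the trajectory cannot reach the face $\|z-z_\infty\|=R_2$. By Lemma~\ref{lem:train}(i), its remaining length in $\Sigma$, while it is in the box, is at most $\|\varrho\|/(c\sigma)<R_1/4$. The coordinate $u$ moves by at most twice this length, so the trajectory never leaves the box. It therefore converges to a zero of $\varrho$ at which $d\varrho$ is onto. This contradiction proves (F4).

\emph{Step 5: conclusion.} Fix a small $\sigma$ for which the system of the task $(v_0,w_0+\sigma w_1)$ is faithful. Let $\mathcal W$ be a compact neighborhood of $\cA_\sigma$ on which $\Phi>0$ and, if $f$ has no zeros, $J$ is onto. The system depends smoothly on the task. Theorem~\ref{thm:persist} and Lemma~\ref{lem:train}(ii) now give a neighborhood $\mathcal U$ of $\cA_\sigma$ and a neighborhood $\mathcal T$ of the task for which (i)--(iii) hold. For AL we pass from $\hat k$ to $k$ as in Section~\ref{sec:setup}.
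\end{proof}

\begin{corollary}\label{cor:main}
Each of the following occurs for CL on $\Sigma$, for some circuit and an open set of solvable two-example tasks, in a region from which EP and AL converge to solutions:
\begin{enumerate}
\item[(a)] any given number of stable limit cycles, along each of which the loss varies by more than any given factor;
\item[(b)] an attractor on which CL is a transitive Anosov flow, and so has positive topological entropy;
\item[(c)] an exponentially stable fixed point with nonzero loss.
\end{enumerate}
In case (a), no function decreases strictly along all nonconstant trajectories. In particular, CL is then not the gradient flow of any loss in any Riemannian metric.
\end{corollary}

\begin{proof}
For (a), let $\cN$ be a disjoint union of circles, let $f$ have no zeros, and let $\psi$ vary by a large factor on each circle. For (b), let $f$ be the suspension of a hyperbolic automorphism of the two-torus. Anosov vector fields form a $C^1$-open set and are structurally stable \cite{katok}. For (c), take a field on the circle with a hyperbolic sink. In each case apply Theorem~\ref{thm:main} with small $\varepsilon$.
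\end{proof}

\begin{remark}
The proof works for every small $\sigma$, with the circuit and the inputs fixed, and the loss on $\cA_\sigma$ is of order $\sigma^2$. So CL can be chaotic at arbitrarily small loss. This is consistent with the local theorem of \cite{mlm}, whose constants depend on the target. It shows that their smallness condition cannot be made uniform in the target, even if a set of targets of measure zero is discarded.
\end{remark}

\section{Failure of the Discrete Learning Rule}
\label{sec:discrete}

At learning rate $\tau>0$ and nudge $\eta$, the CL rule of \cite{mlm}, summed over the two examples, is
\begin{equation}\label{eq:discrete}
k^{t+1}=k^t+\tau F_\eta(k^t),\qquad F_\eta(k)_e:=\langle\Delta_ex,\Delta_ey\rangle+\tfrac\eta2|\Delta_ey|^2,
\end{equation}
where $y$ is the response with $Q^\top y=r$. The case $\eta=0$ is also exactly the rule produced by symmetric clamping at any finite nudge \cite{mkm}. Discretization errors do not carry the iterates out of the attractor's neighborhood.

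\begin{theorem}\label{thm:discrete}
Fix a task in $\mathcal T$ in Theorem~\ref{thm:main}, and let $\cA=\iota(\cN)$. There are $R,\tau_0,\eta_0>0$ such that if
\[
0<\tau\le\tau_0,\qquad 0\le\eta\le\eta_0,\qquad k^0\in\Sigma,\qquad \dist(k^0,\cA)\le R,
\]
then the iterates of \eqref{eq:discrete} remain positive and $\inf_t\Phi(k^t)>0$. If $f$ has no zeros, the directions $\hat k^t=k^t/\|k^t\|$ do not converge.
\end{theorem}

\begin{proof}
While $k^t>0$, we have $\langle k^t,F_\eta(k^t)\rangle=\frac\eta2\sum_ek^t_e|\Delta_ey|^2\ge0$, so $\|k^t\|$ does not decrease. Put $\tau_t:=\tau/\|k^t\|\le\tau$. Since $F_\eta$ is homogeneous of degree $0$,
\begin{equation}\label{eq:euler}
\hat k^{t+1}=\hat k^t+\tau_t\big(F_0(\hat k^t)+O(\tau+\eta)\big)
\end{equation}
uniformly for $\hat k^t\in\mathcal W$. Here $F_0$ is the continuous-time CL field.

By normal attraction, there are $C_1$ and $T$ such that, for all small $R$, a CL trajectory starting within $R$ of $\cA$ stays within $C_1R$ of $\cA$, and is within $R/2$ from time $T$ on. Fix $R$ so that the closed $(C_1+1)R$-neighborhood of $\cA$ lies in the interior of $\mathcal W$ and, if $f$ has no zeros, contains no zero of $F_0$. By \eqref{eq:euler} and Gronwall's inequality, over any block of steps with $\sum\tau_t\le T+1$ that starts within $R$ of $\cA$, the directions stay within $O(\tau+\eta)$ of the CL trajectory. Choose $\tau_0\le1$ and $\eta_0$ so that this error is below $R/2$. Then a block with $T\le\sum\tau_t\le T+1$ stays in the $(C_1+1)R$-neighborhood and ends within $R$ of $\cA$. By induction $\hat k^t\in\mathcal W$ for all $t$, which proves the first claim.

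Finally, $\|k^t\|$ grows at most linearly, so $\sum_t\tau_t=\infty$. If $\hat k^t$ converged, \eqref{eq:euler} would force $\|F_0\|=O(\tau+\eta)$ at the limit. When $f$ has no zeros, this is false for small $\tau_0$ and $\eta_0$.
\end{proof}

\end{document}
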